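# A short proof of the Rockafellar–Wets theorem on $L^1$-multipliers for the optimal recourse problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Wets characterized the solutions of a convex stochastic program with finitely many stages by pointwise Kuhn–Tucker conditions with summable multipliers. Their hypotheses are uniform boundedness of the feasible sets, integrability bounds on the data, strict feasibility and essentially complete recourse. This paper gives a short proof of their theorem under the same hypotheses.

Approximate multipliers for nonanticipativity are found by separation in Hilbert space and are chosen to converge almost surely. Their limit need not be a multiplier, but it becomes one after a correction obtained from a problem with linear cost and one stage fewer. The multipliers for the inequality constraints are then given by a formula. No use is made of the dual of $L^\infty$, of measurable selection theorems, or of any earlier multiplier theorem.

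**1. Introduction.** Consider a process of $N$ stages in which a decision $u_k\in R^{n_k}$ must be taken at stage $k$ from the information then available, and put $n=n_1+\cdots+n_N$. Chance is modeled by a probability space $(\Xi,\mathcal F,\sigma)$, and information by sigma-fields

$$\mathcal F_1\subset\cdots\subset\mathcal F_N=\mathcal F,$$

the first of which contains the null sets of $\mathcal F$. Expectation is written $E$, and conditional expectation given $\mathcal F_k$ is written $E^k$. Let $L^r_n=L^r(\Xi,\mathcal F,\sigma;R^n)$, and let $B$ be the closed Euclidean unit ball. The bounded *nonanticipative* policies, and the multipliers attached to nonanticipativity, form the spaces

$$\mathcal N_\infty=\{u\in L^\infty_n\mid u_k\text{ is }\mathcal F_k\text{-measurable},\ k=1,\dots,N\},$$

$$\mathcal M_1=\{p\in L^1_n\mid E^kp_k=0,\ k=1,\dots,N\}.$$

Conditioning term by term gives

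$$E\{u\cdot p\}=0\quad\text{for } u\in\mathcal N_\infty,\ p\in\mathcal M_1.\tag{1.1}$$

The data are sets $U(\xi)\subset R^n$, a cost $f_0(\xi,x)$ and constraint functions $f_1(\xi,x),\dots,f_m(\xi,x)$. They determine the feasible sets

$$D(\xi)=\{x\in U(\xi)\mid f_i(\xi,x)\le 0,\ i=1,\dots,m\}.$$

The argument $\xi$ will usually be omitted, so that $f_i(u)$ stands for $\xi\mapsto f_i(\xi,u(\xi))$. The *optimal recourse problem* is:

**P** $\qquad$ Minimize $E\{f_0(u)\}$ over the $u\in\mathcal N_\infty$ with $u\in D$ almost surely (a.s.).

We make the following assumptions, which are those of Rockafellar and Wets [1].

(A1) *Convexity and measurability.* Each $U(\xi)$ is closed and convex and has interior points. For $i=0,\dots,m$, the function $f_i(\xi,\cdot)$ is finite, convex and lower semicontinuous on $U(\xi)$, and is $+\infty$ elsewhere. For each $x$, the function $f_i(\cdot,x)$ is measurable.

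(A2) *Bounds.* All the sets $D(\xi)$ lie in one ball $\rho B$. For every $r>0$ there are a summable function $\alpha$ and a constant $\beta$ such that $|f_0(\xi,x)|\le\alpha(\xi)$ and $|f_i(\xi,x)|\le\beta$, $i=1,\dots,m$, whenever $x\in U(\xi)\cap rB$.

(A3) *Strict feasibility.* There are $\tilde u\in\mathcal N_\infty$ and $\varepsilon>0$ such that, almost surely, $\tilde u+\varepsilon B\subset D$ and $f_i(\tilde u)\le-\varepsilon$ for $i=1,\dots,m$.

(A4) *Essentially complete recourse.* For each $k$, the projection $D^k(\xi)$ of $D(\xi)$ on the first $k$ blocks of coordinates is an $\mathcal F_k$-measurable multifunction. We need only the consequence

$$\{\xi\mid z\in D^k(\xi)\}\in\mathcal F_k\quad\text{for all } z\in R^{n_1+\cdots+n_k},\ k=1,\dots,N.\tag{1.2}$$

In [1], $\Xi$ is also taken to be a Borel set in a Euclidean space. This will play no role.

Let $\mathcal U=\{u\in L^\infty_n\mid u\in U\text{ a.s.}\}$ and $\mathcal Y=\{y\in L^1_m\mid y\ge0\text{ a.s.}\}$, and set

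$$h(\xi,x,y,p)=f_0(\xi,x)+\sum_{i=1}^m y_if_i(\xi,x)-x\cdot p\quad\text{for }x\in U(\xi).$$

By (A2), the *Lagrangian* $I_h(u,y,p)=E\{h(u,y,p)\}$ is finite on $\mathcal U\times\mathcal Y\times\mathcal M_1$. A triple $(\bar u,\bar y,\bar p)$ in this set is a *saddle point* if, throughout the set,

$$I_h(\bar u,y,p)\le I_h(\bar u,\bar y,\bar p)\le I_h(u,\bar y,\bar p).\tag{1.3}$$

The *Kuhn–Tucker conditions* are:

(a) $\bar u\in\mathcal N_\infty$, and $\bar u\in D$ a.s.;

(b) $\bar y\in\mathcal Y$, and $\bar y_if_i(\bar u)=0$ a.s. for $i=1,\dots,m$;

(c) $\bar p\in\mathcal M_1$, and $h(\bar u,\bar y,\bar p)=\min_{x\in U}h(x,\bar y,\bar p)$ a.s.

The main result of [1], Theorems 1 and 2 there, is that *under* (A1)–(A4) *saddle points exist, they are exactly the triples satisfying* (a), (b), (c), *and their first components are exactly the optimal solutions of* **P**. We prove this in § 4, together with the duality theorem [1, Thm. 3].

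The difficulty lies in producing a summable $\bar p$. In [1] it is quoted from the companion paper [2], where a multiplier is found in $(L^\infty)^*$ and then freed of its singular part in the sense of Yosida and Hewitt [3]. The shortest version of this argument known to us is that of Pennanen and Perkkiö [4]. It uses norm continuity of integral functionals on $L^\infty$, the Yosida–Hewitt theorem, a corresponding splitting of subgradients, and the adjoints of conditional expectations on $(L^\infty)^*$. Assumption (A4) enters through a conditional Jensen inequality for random sets and a measurable selection. To obtain $\bar y$, the proof in [1] further invokes the finite-dimensional Kuhn–Tucker theorem and another measurable selection. The papers [4] and [5] also cover more general problems, with unbounded feasible sets or equality constraints, which are not considered here.

Other approaches have been taken. Flåm [6] obtains multistage duality results without compactness or induction. Evstigneev and Flåm [7] construct stochastic multipliers by regularizing the problem and passing to the limit with the biting lemma in place of the Yosida–Hewitt theorem; see also Evstigneev and Taksar [8]. The idea of working with approximate multipliers in $L^1$ is therefore not new. (Our account of [6]–[8] relies on their abstracts.) The combination of almost sure limits of convex combinations with Fatou's lemma is also a familiar route to dual solutions, for example in utility maximization [9] and adapted transport [10].

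Our simplification comes from the form of the induction. Like [2] and [4], we work backward through the stages and subtract a conditional expectation at each. However, we never represent or keep track of the mass that escapes from a sequence of approximate multipliers. Fatou's lemma gives a lower bound for the value of a problem with linear cost and $N-1$ stages, and a multiplier for that problem is the correction needed. We have not seen this reduction elsewhere. Together with a formula for $\bar y$, it removes all the tools listed above.

Apart from basic integration theory and elementary properties of convex functions on $R^n$, only two facts are used without proof. A closed bounded convex set in a Hilbert space is weakly compact, and it can be strictly separated from any closed convex set disjoint from it.

**2. Two elementary lemmas.** Both lemmas of this section are known in substance, and are proved to make the argument complete. The first settles questions of measurability by means of rational points, a device also used in [11] and [1].

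If $\varphi$ is a finite convex function on a convex set $C\subset R^n$ with interior points, then

$$\inf_C\varphi=\inf_{C\cap\mathbb Q^n}\varphi.\tag{2.1}$$

Indeed, let $x\in C$ and $z\in\operatorname{int}C$. The points $x_t=(1-t)x+tz$, $0<t\le1$, satisfy $\limsup_{t\downarrow0}\varphi(x_t)\le\varphi(x)$. They lie in $\operatorname{int}C$, where $\varphi$ is continuous and rational points are dense.

Call $F:\Xi\times R^n\to R\cup\{+\infty\}$ *admissible* if $F(\cdot,x)$ is measurable for each $x$, and each $F(\xi,\cdot)$ is convex, lower semicontinuous and finite on some nonempty open set. The functions $f_i$ are examples.

LEMMA 1. *Let $F$ be admissible. Then $\inf_xF(x)$ is measurable, and so is $F(u)$ for every measurable $u$. Suppose moreover that the class $\mathcal A=\{u\in L_n^\infty\mid F(u)<\infty\text{ a.s.}\}$ is nonempty, and that $F(u)$ is summable for every $u\in\mathcal A$. Then*

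$$E\{\inf_xF(x)\}=\inf_{u\in\mathcal A}E\{F(u)\}.\tag{2.2}$$

*Proof.* By (2.1), $\inf_xF(x)$ is a countable infimum of measurable functions. By (2.1) and lower semicontinuity,

$$F(u)=\sup_{j\ge1}\ \inf\{F(x)\mid x\in\mathbb Q^n,\ |x-u|<1/j\},$$

which is measurable as well.

In (2.2) the inequality $\le$ is clear. For the converse, list $\mathbb Q^n$ as $x^1,x^2,\dots$ and take $u^0\in\mathcal A$. Let $u^j=x^j$ where $F(x^j)<F(u^{j-1})$, and $u^j=u^{j-1}$ elsewhere. Then $u^j\in\mathcal A$, and $F(u^j)$ decreases to $\inf_xF(x)$. Monotone convergence finishes the proof. ∎

The second lemma is an easy weak form of Komlós' theorem [12]. The proof by strict convexity follows Delbaen and Schachermayer [13, Lemma A1.1].

LEMMA 2. *Let $C_1\supset C_2\supset\cdots$ be nonempty bounded convex subsets of $L^1_n$. Then there are $p^j\in C_j$ converging almost surely to some $a\in L^1_n$.*

*Proof.* Let $\psi(x)=(1+|x|^2)^{1/2}$. The numbers $s_j=\inf_{p\in C_j}E\{\psi(p)\}$ increase to a finite limit. Choose $p^j\in C_j$ with $E\{\psi(p^j)\}\le s_j+1/j$, and put

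$$\Delta(x,z)=\psi(x)+\psi(z)-2\psi\big(\tfrac12(x+z)\big)\ge0.$$

For $j\ge i$ the midpoint of $p^i$ and $p^j$ belongs to $C_i$. Hence $E\{\Delta(p^i,p^j)\}\le s_j-s_i+2/i$, which tends to $0$ as $i,j\to\infty$.

Given $r,\delta>0$, strict convexity of $\psi$ provides $\eta>0$ such that $\Delta\ge\eta$ on the compact set where $|x|\le r$, $|z|\le r$ and $|x-z|\ge\delta$. If $M$ bounds the norms in $C_1$, then

$$\sigma\{|p^i-p^j|\ge\delta\}\le 2M/r+\eta^{-1}E\{\Delta(p^i,p^j)\}.$$

The sequence is thus Cauchy in probability, and a subsequence converges almost surely. Its $j$th term still lies in $C_j$, and its limit is summable by Fatou's lemma. ∎

**3. The multiplier for nonanticipativity.** In this section the constraints are absorbed into the cost. The resulting class of problems contains the shorter problem that arises in the induction. The theorem corresponds to the result which [1] takes from [2].

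THEOREM 1. *Let $f$ be admissible, and suppose that the sets $D(\xi)=\{x\mid f(\xi,x)<\infty\}$ are closed and satisfy* (1.2). *Suppose there are $\tilde u\in\mathcal N_\infty$, constants $\varepsilon,\rho>0$ and a summable $\alpha$ such that, for every $\xi$,*

$$\tilde u+\varepsilon B\subset D\subset\rho B,\qquad |f|\le\alpha\ \text{ on }D.\tag{3.1}$$

*Define*

$$\mu=\inf\{E\{f(u)\}\mid u\in\mathcal N_\infty,\ u\in D\text{ a.s.}\},\qquad G(\xi,p)=\min_{x\in D(\xi)}\{f(\xi,x)-x\cdot p\}.$$

*Then the infimum $\mu$ is attained, and there is $\bar p\in\mathcal M_1$ with $E\{G(\bar p)\}\ge\mu$.*

*Proof.* The function $G(\xi,\cdot)$ is concave and Lipschitz with constant $\rho$, and $|G(p)|\le\alpha+\rho|p|$. With Lemma 1, this shows that $G(p)$ is summable for $p\in L^1_n$. We shall use twice the inequality

$$G(p)+x\cdot p\le\alpha\quad\text{for all }x\in D.\tag{3.2}$$

*Step 1: approximate multipliers.* Let $\mathcal N_2$ be the closed subspace of nonanticipative elements of $L^2_n$, and let

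$$K=\{(u,r)\in L^2_n\times R\mid u\in D\text{ a.s.},\ E\{f(u)\}\le r\le E\alpha\}.$$

This set is convex and bounded. It is closed, as one sees by passing to an almost surely convergent subsequence and applying Fatou's lemma. Hence it is weakly compact. The coordinate $r$ therefore has a minimum on the nonempty set $K\cap(\mathcal N_2\times R)$, which means that $\mu$ is attained.

For $t<\mu$, the set $K$ is disjoint from $\mathcal N_2\times\{t\}$. Separation gives $(p,\lambda)\in L^2_n\times R$ with

$$\lambda r-E\{u\cdot p\}>\lambda t-E\{v\cdot p\}\quad\text{for all }(u,r)\in K,\ v\in\mathcal N_2.$$

Since $\mathcal N_2$ is a subspace, $p$ must be orthogonal to it, so $p\in\mathcal M_1$. The choice $(u,r)=(\tilde u,E\{f(\tilde u)\})$ shows that $\lambda>0$, and we scale to $\lambda=1$. Then $E\{f(u)-u\cdot p\}>t$ for every measurable $u$ with $u\in D$ a.s., and (2.2) gives $E\{G(p)\}\ge t$.

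*Step 2: an almost sure limit.* By Step 1, the nested convex sets

$$C_j=\{p\in\mathcal M_1\mid E\{G(p)\}\ge\mu-1/j\}$$

are nonempty. Maximizing over $x\in\tilde u+\varepsilon B$ in (3.2) gives $G(p)+\tilde u\cdot p+\varepsilon|p|\le\alpha$. By (1.1), it follows that $\varepsilon E|p|\le E\alpha-\mu+1$ on $C_1$. Lemma 2 now furnishes $p^j\in C_j$ and $a\in L^1_n$ with $p^j\to a$ a.s.

Because $\mathcal F_N=\mathcal F$, the last block of every element of $\mathcal M_1$ vanishes. Thus $p^j_N=0$ and $a_N=0$.

*Step 3: induction on $N$.* If $N=1$, every $p^j$ is $0$, and $\bar p=0$ has the required property. Let $N>1$, and assume the theorem for $N-1$ stages on any probability space. Vectors with $N-1$ blocks will be identified with vectors in $R^n$ whose last block is zero.

Let $v=(v_1,\dots,v_{N-1})$ be nonanticipative with $v\in D^{N-1}$ a.s. For almost every $\xi$, the vector $v(\xi)$ is the projection of some $x\in D(\xi)$, and $x\cdot p^j(\xi)=v(\xi)\cdot p^j(\xi)$. No measurable choice of $x$ is needed to conclude from (3.2) that

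$$G(p^j)+v\cdot p^j\le\alpha\quad\text{a.s.}$$

By (1.1), the left side has expectation at least $\mu-1/j$. Fatou's lemma therefore gives $E\{G(a)+v\cdot a\}\ge\mu$. Put $c=E^{N-1}a$. Since $v$ is bounded and $\mathcal F_{N-1}$-measurable, we obtain

$$E\{v\cdot c\}\ge\mu-E\{G(a)\}.\tag{3.3}$$

Now consider, on $(\Xi,\mathcal F_{N-1},\sigma)$, the problem with $N-1$ stages whose cost at $z$ is $z\cdot c(\xi)$ for $z\in D^{N-1}(\xi)$ and $+\infty$ otherwise. It satisfies the hypotheses of the theorem. Indeed, $D^{N-1}$ is compact and convex, and its projections are the same sets $D^k$, $k\le N-1$. Condition (3.1) holds with $(\tilde u_1,\dots,\tilde u_{N-1})$ and $\rho|c|$ in place of $\tilde u$ and $\alpha$. For each $z$, the cost is $\mathcal F_{N-1}$-measurable by (1.2).

Inequality (3.3) bounds the optimal value of this problem from below. The induction hypothesis thus yields a summable $q=(q_1,\dots,q_{N-1})$, with $E^kq_k=0$ for each $k$, such that

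$$E\Big\{\min_{z\in D^{N-1}}z\cdot(c-q)\Big\}\ge\mu-E\{G(a)\}.\tag{3.4}$$

Define

$$\bar p=a-c+q.\tag{3.5}$$

We have $\bar p_N=0$, and $E^ka_k=E^kc_k$ for $k<N$, so $\bar p\in\mathcal M_1$. Minimizing separately over $D$ the two terms of

$$f(x)-x\cdot\bar p=[f(x)-x\cdot a]+x\cdot(c-q),$$

we find

$$G(\bar p)\ge G(a)+\min_{z\in D^{N-1}}z\cdot(c-q).$$

Taking expectations and using (3.4) gives $E\{G(\bar p)\}\ge\mu$. ∎

*Remark.* The limit $a$ can really fall outside $\mathcal M_1$. Take $\Xi=(0,1)$ with Lebesgue measure, $N=2$, $\mathcal F_1$ trivial up to null sets, $D=[-1,1]^2$ and $f(x)=-x_1$ on $D$. Then $\mu=-1$. The functions $p^j=(j1_{(0,1/j)}-1,\,0)$ belong to $C_j$ and converge to $a=(-1,0)$. Formula (3.5) replaces this limit by the multiplier $\bar p=0$.

**4. Basic results.** We return to **P**. The first theorem of this section constructs $\bar y$ and thereby solves the dual problem. The second identifies pairs of primal and dual solutions with the saddle points and with the solutions of the Kuhn–Tucker conditions.

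For $y\in R^m_+$ and $p\in R^n$, let $g(\xi,y,p)=\inf_{x\in U(\xi)}h(\xi,x,y,p)$. The dual problem is:

**D** $\qquad$ Maximize $I_g(y,p)=E\{g(y,p)\}$ over $\mathcal Y\times\mathcal M_1$.

For $(y,p)\in\mathcal Y\times\mathcal M_1$, Lemma 1 applies to $h(\xi,x,y(\xi),p(\xi))$, extended by $+\infty$ outside $U(\xi)$. It shows that $I_g$ is well defined with values in $[-\infty,\infty)$, and that

$$I_g(y,p)=\inf_{u\in\mathcal U}I_h(u,y,p).\tag{4.1}$$

In particular $I_g$ is concave. If $u$ is feasible for **P**, then

$$g(y,p)\le h(u,y,p)\le f_0(u)-u\cdot p\quad\text{a.s.},\tag{4.2}$$

and hence, by (1.1),

$$I_g(y,p)\le I_h(u,y,p)\le E\{f_0(u)\}.\tag{4.3}$$

THEOREM 2. *Under* (A1)–(A4), *both* **P** *and* **D** *have optimal solutions, and* $\min\mathbf P=\max\mathbf D$.

*Proof.* Discard a null set so that (A3) holds everywhere. Theorem 1 applies to the function $f$ equal to $f_0$ on $D$ and to $+\infty$ elsewhere. It shows that **P** attains its optimal value $\mu$, and it gives $\bar p\in\mathcal M_1$ with $E\{G(\bar p)\}\ge\mu$. By (4.3), it suffices to find $\bar y\in\mathcal Y$ with

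$$g(\bar y,\bar p)\ge G(\bar p).\tag{4.4}$$

We release the constraints one at a time, by the ratio argument familiar from the proof of the Hahn–Banach theorem. For fixed $\xi$, let

$$W_i=\{x\in U\mid f_l(x)\le0\text{ for }i<l\le m\},$$

so that $W_0=D$ and $W_m=U$. The convex function

$$F_0(x)=f_0(x)-x\cdot\bar p-G(\bar p),\qquad x\in U,$$

is nonnegative on $W_0$. For $i=1,\dots,m$ in turn, we construct a summable $\bar y_i\ge0$ such that $F_i=F_{i-1}+\bar y_if_i$ is nonnegative on $W_i$. For $i=m$ this is (4.4).

Suppose $F_{i-1}$ has been constructed. The convex set $S_i=\{x\in W_i\mid f_i(x)<0\}$ lies in $W_{i-1}$. It contains the ball $\tilde u+\frac12\varepsilon B$, each point of which is midway between $\tilde u$ and a point of $D$. Put

$$\bar y_i=\inf_{x\in S_i}\frac{F_{i-1}(x)}{-f_i(x)}.\tag{4.5}$$

Testing with $x=\tilde u$, as in [1, (2.12)], gives

$$0\le\varepsilon\bar y_i\le F_{i-1}(\tilde u)\le F_0(\tilde u),$$

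and the last function is summable. For $t>0$, we have $\bar y_i<t$ exactly when the convex function $F_{i-1}+tf_i$ is negative somewhere on $S_i$. By (2.1), this happens exactly when it is negative at a rational point of $S_i$. Thus $\{\bar y_i<t\}$ is a countable union of measurable sets, and $\bar y_i$ is measurable and summable.

It remains to check that $F_i(z)\ge0$ for $z\in W_i$. If $f_i(z)<0$, this follows from (4.5). If $f_i(z)=0$, it holds because $z\in W_{i-1}$. If $f_i(z)>0$, take any $x\in S_i$ and choose $\theta\in(0,1)$ with $\theta f_i(x)+(1-\theta)f_i(z)=0$. By convexity $\theta x+(1-\theta)z\in W_{i-1}$, and so $\theta F_{i-1}(x)+(1-\theta)F_{i-1}(z)\ge0$. Division by $1-\theta$ turns this into

$$F_{i-1}(z)+\frac{F_{i-1}(x)}{-f_i(x)}\,f_i(z)\ge0.$$

Taking the infimum over $x\in S_i$ gives $F_i(z)\ge0$. ∎

THEOREM 3 (Rockafellar and Wets). *Under* (A1)–(A4), *the following properties of a triple $(\bar u,\bar y,\bar p)\in\mathcal U\times\mathcal Y\times\mathcal M_1$ are equivalent:*

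(i) *$\bar u$ solves* **P** *and $(\bar y,\bar p)$ solves* **D**;

(ii) *the Kuhn–Tucker conditions* (a), (b), (c) *hold;*

(iii) *$(\bar u,\bar y,\bar p)$ is a saddle point of $I_h$.*

*Such triples exist, and their first components are exactly the optimal solutions of* **P**.

*Proof.* Assume (i), so that (a) holds. By Theorem 2, the two ends of (4.2), taken at $(\bar u,\bar y,\bar p)$, have the same finite expectation. Both inequalities in (4.2) are then almost surely equalities. The first is (c). The second gives (b), since each term $\bar y_if_i(\bar u)$ is nonpositive.

Assume (ii). By (a), (b) and (1.1), we have $I_h(\bar u,\bar y,\bar p)=E\{f_0(\bar u)\}$. The left inequality in (1.3) now follows from (4.3), and the right one follows by integrating (c).

Assume (iii). The linear functional

$$\Lambda(y,p)=E\Big\{\sum_{i=1}^m y_if_i(\bar u)-\bar u\cdot p\Big\}$$

attains its maximum over the cone $\mathcal Y\times\mathcal M_1$ at $(\bar y,\bar p)$, so this maximum is $0$. Let $y_i$ be $1$ where $f_i(\bar u)>0$ and $0$ elsewhere, and let $p_k=E^k\bar u_k-\bar u_k$. Then

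$$0\ge\Lambda(y,p)=E\Big\{\sum_{i=1}^m\max\{f_i(\bar u),0\}+|p|^2\Big\},$$

which shows that $\bar u$ is feasible for **P**. From (4.1), the right inequality in (1.3) and $\Lambda(\bar y,\bar p)=0$, we get

$$I_g(\bar y,\bar p)=I_h(\bar u,\bar y,\bar p)=E\{f_0(\bar u)\}.$$

By (4.3), this implies (i).

Finally, Theorem 2 shows that **P** has a solution and that every solution can be completed to a triple satisfying (i). ∎

## References

[1] R. T. Rockafellar and R. J-B. Wets, *The optimal recourse problem in discrete time: $L^1$-multipliers for inequality constraints*, SIAM J. Control Optim., 16 (1978), pp. 16–36.

[2] ———, *Nonanticipativity and $L^1$-martingales in stochastic optimization problems*, Math. Programming Study, 6 (1976), pp. 170–187.

[3] K. Yosida and E. Hewitt, *Finitely additive measures*, Trans. Amer. Math. Soc., 72 (1952), pp. 46–66.

[4] T. Pennanen and A.-P. Perkkiö, *Shadow price of information in discrete time stochastic optimization*, Math. Program., 168 (2018), pp. 347–367; arXiv:1601.05202.

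[5] ———, *Dual solutions in convex stochastic optimization*, arXiv:2205.15825, 2022.

[6] S. D. Flåm, *Nonanticipativity in stochastic programming*, J. Optim. Theory Appl., 46 (1985), pp. 23–30.

[7] I. V. Evstigneev and S. D. Flåm, *Convex stochastic duality and the "biting lemma"*, J. Convex Anal., 9 (2002), pp. 237–244.

[8] I. V. Evstigneev and M. I. Taksar, *Convex stochastic optimization for random fields on graphs: a method of constructing Lagrange multipliers*, Math. Methods Oper. Res., 54 (2001), pp. 217–237.

[9] D. Kramkov and W. Schachermayer, *The asymptotic elasticity of utility functions and optimal investment in incomplete markets*, Ann. Appl. Probab., 9 (1999), pp. 904–950.

[10] D. Kršek and G. Pammer, *General duality and dual attainment for adapted transport*, arXiv:2401.11958, 2024.

[11] R. T. Rockafellar, *Integrals which are convex functionals*, Pacific J. Math., 24 (1968), pp. 525–539.

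[12] J. Komlós, *A generalization of a problem of Steinhaus*, Acta Math. Acad. Sci. Hungar., 18 (1967), pp. 217–229.

[13] F. Delbaen and W. Schachermayer, *A general version of the fundamental theorem of asset pricing*, Math. Ann., 300 (1994), pp. 463–520.
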